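# How Far Can the Method of Moments Go? Lower Bounds for Orthonormal Polynomial Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Dou analyze GAN training for two-layer generators in which each of the $D$ outputs is a weighted sum of $r$ polynomial neurons, with orthonormal directions and $\tau$-separated weights. Their sample bound contains a factor $(1/\tau)^{\mathrm{poly}(r)}$. We prove that, for arbitrary well-conditioned directions, the exponent must grow at least linearly in $r$. This holds for every activation of degree at least three and every statistical query learner, even one that knows the weights and may output any distribution. The same examples fool polynomial and one-hidden-layer ReLU discriminators.

No choice of weights removes the obstruction. For cubic activations and any weights in $[1,2]$, some directions force a cost of $\exp(\tilde\Omega(\sqrt r))$. Without separation, four cubic neurons per output already force a cost of $e^{\Omega(D)}$, which is optimal. Finally, we show that the "generic condition" assumed by Li and Dou fails for every $r\ge2$.

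## 1 Introduction

A Wasserstein GAN trains a generator $G$ until no discriminator in a given class separates $G_\#\mathcal N(0,I_d)$ from the target. When the discriminators are low-degree polynomials, training amounts to matching moments. Li and Dou [1] argue that this is enough to learn the generators

$$G_k(\omega)=\sum_{i=1}^r\alpha_k^{(i)}\,h(\mathbf v_k^{(i)}\cdot\omega),\qquad k\in[D],\tag{1}$$

where $h$ is a polynomial and the directions of each output are orthonormal. For cubic $h$, with weights that are $\tau$-separated and bounded by $\mathcal A$, their sample bound contains the factor $(r\mathcal A/\tau)^{O(r^6)}$.

Their argument recovers the parameters, so one might blame this factor on the argument. Neurons with nearly equal weights are hard to tell apart, but exchanging them barely changes the distribution, and a GAN only needs the distribution. This leads to our question:

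> *If the goal is only a small Wasserstein distance, can moment matching run at a cost polynomial in the width and in the inverse separation?*

The answer is no.

**Theorem (Main, sketched).** *For cubic activations there are well-conditioned generators with $\tau$-separated weights in $(1,2)$ that have the following property. Any statistical query algorithm that learns them to Wasserstein error $c\sqrt{D/r}$ needs either $\exp(\Omega(D/r^{10}))$ queries, or a tolerance below*
$$2D\,(Cr^{5/2}\tau)^{\lfloor(r-4)/7\rfloor}+\exp(-\Omega(D/r^{10})).$$

The reason is that exchangeable neurons hide the signs of the latent variables that different outputs share. Local statistics then cannot tell how the outputs fit together, and different ways of fitting them give distant distributions. Weights with matching power sums preserve this symmetry up to an error $\tau^{\Omega(r)}$.

## 2 Related works

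**Polynomial generators.** Besides [1], the closest work is by Chen, Li, Li and Zhang [2]. They learn smoothed quadratic transformations, and smoothed odd-degree transformations of constant rank. They also prove an exponential sample lower bound for recovering the *parameters* of a quadratic transformation, which does not obstruct learning its law. We know of no earlier lower bound for learning the law of (1) with orthonormal directions and separated weights.

**Lower bounds for generative models.** Chen, Li and Li [3] prove a statistical query bound of $d^{\Omega(\log d/\log\log d)}$ for generators with $O(\log d/\log\log d)$ ReLUs per output and polynomially large weights. Chen, Li, Li and Meka [4] construct constant-depth ReLU generators that fool efficient discriminators, assuming local pseudorandom generators. Neither construction lies in the model (1). Our bounds need no complexity assumption. Abas [5] gives a small example of hidden signs: absolute moments of triples of Gaussian coordinates can miss the sign of a four-cycle.

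**Techniques.** Statistical query hardness of parities goes back to [6, 7], and local independence of sparse parity systems underlies [8]. Sums of neurons over sign patterns were used for supervised lower bounds in [9]. Our estimate for characteristic functions adapts the decomposition of Forbes and Kelley [10], which continues [11]. Finding sets with equal power sums is the Prouhet–Tarry–Escott problem, and its real solution by Chebyshev nodes is classical. Pigeonhole moment matching appears, for example, in [12]. The new step is to turn equal power sums into an approximate symmetry of an orthonormal generator.

## 3 Preliminary

We fix a polynomial $h$ of degree $p\ge3$. The positive constants $c,C$ depend only on $h$ and may change between occurrences. We write $W_1$ for the Euclidean Wasserstein-1 distance, $\mathrm{TV}$ for total variation distance, and $g$ for a standard Gaussian. For a set $w$ of indices, $a^w=\prod_{k\in w}a_k$.

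**The model.** A generator of width $r$ has the form (1), where $\omega\sim\mathcal N(0,I_d)$ and each $V_k=(\mathbf v_k^{(1)},\dots,\mathbf v_k^{(r)})$ has orthonormal columns. As in [1], it is *$(\tau,\mathcal A)$-robust* if the weights of each output lie in $(\tau,\mathcal A)$ and differ pairwise by more than $\tau$. We call it *well conditioned* if $\sigma_{\min}((V_k,V_l))\ge\sqrt3/2$ for all $k\ne l$. This is the non-degeneracy condition of [1], with an absolute constant.

**The learner.** A statistical query (SQ) algorithm with tolerance $\xi$ adaptively submits functions $f:\mathbb R^D\to[-1,1]$. For each, it receives the mean under the target, up to an adversarial error $\xi$. Its computation is unrestricted, and it may output any distribution. This models methods that use the data through averages, such as truncated moments, discriminator losses and their gradients. A sample of size $N$ corresponds to $\xi\approx N^{-1/2}$.

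## 4 Statement of the main result

For weights in $[1,\mathcal A]$ with $\mathcal A\ge2$, set
$$\gamma=c\,r^{1-p/2},\qquad \Lambda=\frac{c\,D}{\mathcal A^{10}\,r^{5(p-1)}}.$$
Throughout, $D$ is large enough that $\Lambda\ge1$.

**Definition 1.** Let $G^b$, $b\in\{\pm1\}^D$, be well-conditioned generators with the same weights and with $d\le Dr$. Let $P_b$ be the law of $G^b$. The family is *$\delta$-hard* if the following hold.

- **(a) Distance.** Every distribution $\hat P$ satisfies $W_1(\hat P,P_b)\le\gamma\sqrt D$ for at most a fraction $e^{-\Lambda}$ of all $b$.
- **(b) Statistical queries.** There is an oracle of tolerance $2D\delta+e^{-\Lambda}$ against which every algorithm with at most $e^\Lambda$ queries reaches error $\gamma\sqrt D$ with probability at most $3e^{-\Lambda}$, for uniform $b$.
- **(c) Polynomial discriminators.** For all $b,b'$ and every monomial $f$ of degree $q\le\Lambda$,
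$$|\mathbb E_{P_b}f-\mathbb E_{P_{b'}}f|\le(C\mathcal A r\,q^{p/2})^q\sqrt\delta.$$
- **(d) ReLU discriminators.** For all $b,b'$ and every $f(y)=\mathrm{ReLU}(\mathbf g\cdot y+y_0)$ with $\|\mathbf g\|_2\le1$,
$$|\mathbb E_{P_b}f-\mathbb E_{P_{b'}}f|\le C\mathcal A rD\,(\sqrt\delta+e^{-\Lambda}).$$

**Theorem 1 (Robust generators).** *Suppose that*
$$K=\Big\lfloor\frac{r-p-1}{2^{p-1}+p}\Big\rfloor\ge1\qquad\text{and}\qquad0<\tau\le\frac1{8r^2}.$$
*Then there is a $\delta$-hard family of $(\tau,2)$-robust generators of width $r$, with weights in $(1,2)$, where*
$$\delta=(Cr^{p/2+1}\tau)^K.$$

The weights in Theorem 1 are specially designed. The next theorem covers all weights, including randomly drawn ones.

**Theorem 2 (Arbitrary weights).** *Prescribe any weights $\alpha_k^{(i)}\in[1,\mathcal A]$, and suppose that $r_0=\lceil r/\lceil\log_2\mathcal A\rceil\rceil\ge C$. Then there is a $\delta$-hard family with exactly these weights, where*
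$$\delta=\exp\big(-c\,r_0^{3/(p+3)}/\log r_0\big).$$

**Corollary 1.**

1. *Fix $r$ with $K\ge1$. Suppose an SQ algorithm learns every well-conditioned $(\tau,2)$-robust generator of width $r$ to error $1$ with probability $1/2$. If its query count and inverse tolerance are at most $F(r)(Dd)^{F(r)}\tau^{-a(r)}$ for some function $F$, then $a(r)\ge K$.*
2. *Let $r=\lceil(\log D)^a\rceil$ with a fixed $a>(p+3)/3$, and prescribe any weights in $[1,2]$. No SQ algorithm with query count and inverse tolerance polynomial in $D$ learns all well-conditioned generators with these weights to error $\gamma\sqrt D$ with probability $1/2$.*

**Scope.** The directions are chosen after the weights. Our theorems therefore do not cover Haar-random directions, or weights smoothed after the directions are fixed. Theorem 5 of [1] is stated for arbitrary directions, although its proof uses Haar-random ones.

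The obstruction is not a lack of information. Minimum-distance selection [13] among the $2^D$ candidates reaches total variation $\varepsilon$ with $O(D/\varepsilon^2)$ samples. A maximal coupling then gives $W_1\le C\mathcal Ar\sqrt{D\varepsilon}$, whatever $\tau$ is.

**The approach.** We make each output depend, up to a small defect, only on the magnitudes of $p$ shared Gaussians and on the product of their signs. The outputs then form a noisy view of a coset of a linear code, and $b$ selects the coset. Power sums of the weights control the defect.

## 5 Warm Up: Cubic Activations

### 5.1 Four equal weights hide a parity

The four vectors $\epsilon\in\{\pm1\}^3$ with $\epsilon_1\epsilon_2\epsilon_3=1$ satisfy
$$\sum_\epsilon(\epsilon\cdot z)^3=24z_1z_2z_3.$$
Changing the signs of two coordinates of $z$ only permutes these four neurons. This remains true in distribution after we add symmetric private noise to make their directions orthonormal. So the entire conditional law of the output depends only on $|z_1|,|z_2|,|z_3|$ and $\mathrm{sign}(z_1z_2z_3)$. The same construction works for every $p$.

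**Theorem 3 (No separation).** *There is a $0$-hard family of width $2^{p-1}$ with all weights equal to $1$.*

Thus two well-conditioned cubic generators of width four can agree exactly on all moments of order at most $cD$, and still be at distance $c\sqrt D$. Learning the family to that accuracy has SQ cost $e^{\Omega(D)}$.

**Remark.** The distance and the SQ exponent are optimal up to constants. Any two laws with $\mathbb E\|y\|^2=O(D)$ are at distance $O(\sqrt D)$. Any such law can be learned to error $c\sqrt D$ by projecting onto a ball of radius $C\sqrt D$, rounding to a net of size $e^{O(D)}$, and querying each cell with tolerance $e^{-O(D)}$.

### 5.2 The generic condition fails

Let $Q=\sum_{i\le r}\lambda_i\omega_i^p$. Li and Dou form the square matrix with entries $\mathbb E[P\,Q^{2j-1}]$, $j=1,2,\dots$, where $P$ ranges over the monomials of odd degree at most $p$. For $p=3$ this is their CE-matrix. Their generic condition asks that its determinant be a nonzero polynomial in $\lambda$. They conjecture this for $p=3$ and all $r\ge2$, and report numerical checks for $r\le50$.

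**Proposition 1.** *For every $r\ge2$ and $p\ge2$, this determinant vanishes identically.*

*Proof.* For even $p$, every entry is zero by parity. For odd $p$, Gaussian integration by parts gives
$$\mathbb E[\omega_1\omega_2^{p-1}Q^n]=np\,\lambda_1\,\mathbb E[\omega_1^{p-1}\omega_2^{p-1}Q^{n-1}].$$
Exchanging the indices leaves the last expectation unchanged. So $\lambda_2$ times the row of $\omega_1\omega_2^{p-1}$ equals $\lambda_1$ times the row of $\omega_2\omega_1^{p-1}$, and these are different rows. ∎

The inter-component step of [1] therefore needs a different proof. Our lower bounds do not rely on [1], and they constrain any repair that allows arbitrary well-conditioned directions.

## 6 Extension to Separated Weights and Higher Order Activations

Negating $h$ or adding a constant to it moves all the laws $P_b$ by the same isometry. We therefore assume that $\mathbb Eh(g)=0$ and that the leading coefficient $h_p$ is positive.

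Let $\mathcal E=\{\epsilon\in\{\pm1\}^p:\prod_j\epsilon_j=1\}$ and $J=|\mathcal E|=2^{p-1}$. For output $k$, choose disjoint *classes* $I_\epsilon\subseteq[r]$, $\epsilon\in\mathcal E$, of a common size $s\ge1$. The classes and their size may depend on $k$. Let $B_k\in\mathbb R^{r\times p}$ have $i$-th row $\epsilon^T/\sqrt{Js}$ for $i\in I_\epsilon$, and zero rows elsewhere. Since $p\ge3$, we have $B_k^TB_k=I_p$.

Take independent standard Gaussians $X_v$, $v\in[p]\times[n]$, and independent vectors $\zeta_k\sim\mathcal N(0,I_r)$. Output $k$ receives an *edge* $e_k=\{v_1,\dots,v_p\}$ with $v_j\in\{j\}\times[n]$. Define
$$Z_k=(b_kX_{v_1},X_{v_2},\dots,X_{v_p}),\qquad x_k=\tfrac12B_kZ_k+\big(I-\tfrac14B_kB_k^T\big)^{1/2}\zeta_k,$$
$$G_k^b=\sum_{i=1}^r\alpha_k^{(i)}h(x_{k,i}).\tag{2}$$

Write $x_k=V_k^T\omega$ with $\omega=(X,\zeta)$. Then $V_k^TV_k=I$, and $\|V_k^TV_l\|\le1/4$ for $k\ne l$. So $G^b$ is a well-conditioned generator. Restricting $\omega$ to the span of the directions gives $d\le Dr$.

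**Definition 2.** The *balanced* generator $\tilde G^b$, with law $\tilde P_b$, is obtained by giving every class of an output the weights of its class $I_{(1,\dots,1)}$. The *defect* of output $k$ is
$$\mathrm{TV}\big((Z_k,G_k^b),(Z_k,\tilde G_k^b)\big).$$
It depends only on the weights and classes of that output.

**Theorem 4.** *If the weights lie in $[1,\mathcal A]$ and every defect is at most $\delta$, then $n$ and the edges can be chosen so that (2) is $\delta$-hard.*

Theorem 3 is the case $s=1$ with equal weights. For distinct weights we use the following estimate.

**Theorem 5.** *Let $K\ge1$, $\eta\ge0$ and $0<\sigma\le1$. Suppose that an output satisfies three conditions:*

- *the weights in its classes are $\alpha_0+\sigma a_i$ with $a_i\in[-1,1]$;*
- *for $1\le j<K$, the sums $\sum_{i\in I_\epsilon}a_i^j$ of any two classes differ by at most $\eta$;*
- *it has $u\ge p(K+1)+1$ spare neurons outside the classes, with weights in $[1,2]$.*

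*Then its defect is at most*
$$u\left(\frac{C\sigma(\sqrt s+K^{(p-1)/2})}{\sqrt u}\right)^K+u\,(2sK)^{CK}\eta.\tag{3}$$

## 7 Discussion

For cubic generators, the exponent of $1/\tau$ is at least $\lfloor(r-4)/7\rfloor$, and separation cannot be dropped even at width four. We have not proved a matching upper bound in $r$, and it is open whether $(\mathcal A/\tau)^{O(r)}\mathrm{poly}(D,d)$ suffices. It is also open whether smoothing the weights after fixing the directions permits a cost polynomial in $r$.

## Appendix A: Omitted Proofs

### A.1 Standard tools and a lemma on the edges

We use four known results.

- **Van der Corput's lemma.** $|\mathbb Ee^{i\lambda h(g)}|\le C|\lambda|^{-1/p}$.
- **The Maurey–Pisier inequality.** For locally Lipschitz $F$ on Gaussian space and $q\ge1$, $\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\,|\nabla F|\,\big\|_q$.
- **Hypercontractivity.** A Gaussian polynomial $F$ of degree at most $p$ satisfies $\|F\|_q\le q^{p/2}\|F\|_2$ for $q\ge2$.
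- **The sunflower lemma [14].** There is an absolute constant $C_*$ such that, for $J,s\ge2$, any family of at least $(C_*J\log s)^s$ distinct $s$-element sets contains $J$ sets whose pairwise intersections all coincide.

**Lemma 1.** *Let $1\le n\le D$ and $t=n^3/(30D^2)$. There are edges $e_1,\dots,e_D$ such that any $j\le t$ of them have linearly independent incidence vectors over $\mathbb F_2$. In particular, these $j$ edges touch at least $j$ vertices.*

*Proof.* Draw the edges independently and uniformly. A given set of $j\le t$ edges sums to zero only if $j$ is even and its vertices pair up in each of the $p$ parts. This has probability at most $((j-1)!!\,n^{-j/2})^p\le(j/n)^{3j/2}$. Moreover,
$$\binom Dj(j/n)^{3j/2}\le\big(eD\sqrt j/n^{3/2}\big)^j\le2^{-j}.$$
The sum over even $j\ge2$ is less than $1$. ∎

### A.2 Properties of the balanced generators

Fix the edges from Lemma 1, and suppose $m=\lfloor t/2\rfloor\ge1$. Put
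$$\chi_k=b_k\prod_{v\in e_k}\mathrm{sign}(X_v),\qquad\Theta=2\exp\Big(-\frac{m^2}{24p^2n}\Big).$$

**Lemma 2.**

1. *The marginal of $\tilde P_b$ on any set of at most $t$ coordinates does not depend on $b$.*
2. *If $|f|\le1$ and $b$ is uniform, then $\mathrm{Var}_b(\mathbb E_{\tilde P_b}f)\le\Theta$.*
3. *The characteristic functions of $\tilde P_b$ and $\tilde P_{b'}$ differ everywhere by at most $2D\sqrt\Theta$.*

*Proof.* **Symmetry.** For $\epsilon'\in\mathcal E$, let $\Pi$ be the permutation matrix that exchanges each class $I_\epsilon$ with $I_{\epsilon'\epsilon}$, preserving the balanced weights. Then $\Pi B_k=B_k\mathrm{diag}(\epsilon')$, so conjugation by $\Pi$ fixes $B_kB_k^T$. It follows that $\tilde G_k^b$ has the same conditional law at $Z_k=z$ and at $Z_k=\mathrm{diag}(\epsilon')z$.

Condition on the magnitudes $|X_v|$. Given the signs as well, the outputs are independent, and output $k$ has a law $\mu_k^{\chi_k}$. The two laws $\mu_k^\pm$ depend only on the magnitudes. By Lemma 1, any set of at most $t$ of the $\chi_k$ is independent and uniform. This proves part 1.

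**Noise.** Write $\mu_k^\pm=(1\pm\ell_k)\bar\mu_k$, where $\bar\mu_k$ is their average. Then $|\ell_k|\le1$, $\int\ell_k\,d\bar\mu_k=0$, and
$$\theta_k:=\int\ell_k^2\,d\bar\mu_k\le\mathrm{TV}(\mu_k^+,\mu_k^-).$$
For $v\in e_k$, flipping $X_v$ shifts the conditional mean of $x_k$ by $|X_v|$ along a column of $B_k$. That column is an eigenvector of the conditional covariance, with eigenvalue $3/4$. Hence
$$\theta_k\le\Pr_g(|g|\le|X_v|/\sqrt3)\le U_v:=\Pr_g(|g|\le|X_v|).$$
The $U_v$ are independent and uniform on $[0,1]$, and $\theta_k\le\prod_{v\in e_k}U_v^{1/p}$.

The number of vertices with $U_v>1-m/(12pn)$ is binomial with mean $m/12$. It reaches $m/2$ with probability at most $(e/6)^{m/2}\le2^{-m/2}$. Otherwise, every set of $m$ edges touches at least $m/2$ vertices with $U_v\le1-m/(12pn)$. Since $m\le n$, the variable $\theta_*=\max_{|w|=m}\theta^w$ satisfies
$$\mathbb E\theta_*\le2^{-m/2}+e^{-m^2/(24p^2n)}\le\Theta.\tag{4}$$

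**Part 2.** Let $\mathcal C$ consist of the sets $w\subseteq[D]$ whose edges sum to zero. Given the magnitudes, $\tilde G^b$ has density $\sum_{w\in\mathcal C}b^w\ell^w$ with respect to $\bar\mu=\bigotimes_k\bar\mu_k$. The functions $\ell^w$ are orthogonal in $L^2(\bar\mu)$, with squared norms $\theta^w$. Every nonempty $w\in\mathcal C$ has more than $m$ elements, so $\theta^w\le\theta_*$. Parseval's identity in $b$, followed by the inequalities of Jensen and Bessel, gives
$$\mathrm{Var}_b(\mathbb E_{\tilde P_b}f)=\sum_{\emptyset\ne w\in\mathcal C}\big(\mathbb E\langle f,\ell^w\rangle_{\bar\mu}\big)^2\le\mathbb E\big[\theta_*\|f\|_{L^2(\bar\mu)}^2\big]\le\Theta.$$

**Part 3.** Fix $\lambda\in\mathbb R^D$ and the magnitudes. Let
$$A_k=\int e^{i\lambda_ky}\,d\bar\mu_k,\qquad R_k=\int e^{i\lambda_ky}\ell_k\,d\bar\mu_k.$$
Then $|A_k\pm R_k|\le1$. Because $\ell_k$ has mean zero, Cauchy–Schwarz gives $|R_k|^2\le\theta_k(1-|A_k|^2)$.

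The conditional characteristic function is the average over the signs of $\prod_k(A_k+\chi_kR_k)$. Expand this product over subsets $w$. The empty set contributes $\prod_kA_k$, which does not depend on $b$. The terms with $0<|w|<m$ have mean zero.

Group the remaining terms by the $m$-th smallest element $j$ of $w$. Group $j$ equals $H_j\prod_{k>j}(A_k+\chi_kR_k)$, where
$$H_j=\sum_{w\subseteq[j],\ |w|=m,\ j\in w}\chi^wR^wA^{[j]\setminus w}.$$
Since $2m\le t$, the characters $\chi^w$ in this sum are orthonormal. Therefore
$$\mathbb E|H_j|^2\le\theta_*\sum_{w\subseteq[j]}\ \prod_{k\in w}(1-|A_k|^2)\prod_{k\in[j]\setminus w}|A_k|^2=\theta_*.$$
So the conditional characteristic function is within $D\sqrt{\theta_*}$ of $\prod_kA_k$. Averaging over the magnitudes and using (4) finishes the proof. ∎

### A.3 Proof of Theorem 4

**Signal and parameters.** For $i\in I_\epsilon$, the input $x_{k,i}$ equals $\rho\,\epsilon\cdot Z_k$ plus a Gaussian independent of $Z_k$, where $\rho=1/(2\sqrt{Js})$. Only monomials that are odd in all $p$ coordinates of $Z_k$ correlate with $\chi_k$. The only such term of $h(x_{k,i})$ is $h_p\,p!\,\rho^p\prod_jZ_{k,j}$. Neurons outside the classes are independent of $Z_k$. As the weights are at least $1$ and $Js\le r$,
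$$\mathbb E[\chi_kG_k^b]\ge Js\cdot h_p\,p!\,\rho^p(2/\pi)^{p/2}\ge2\gamma\tag{5}$$
for a suitable constant in the definition of $\gamma$.

Also $\mathbb E(G_k^b)^2\le M^2$ with $M=C\mathcal A\sqrt r$. By (5), $\beta:=\gamma/M\le1/2$. Choose $n=\lfloor\beta^2D/(25p)\rfloor$. The parameter $\Lambda$ is a small constant times $\beta^{10}D$, so $\Lambda\ge1$ ensures that $n$ and $m$ are large. We then have $t\asymp\beta^6D$ and $m^2/n\asymp\beta^{10}D$. Taking the constant in $\Lambda$ small enough gives
$$t\ge\Lambda,\qquad\beta^2D/32\ge\Lambda,\qquad\Theta\le2e^{-4\Lambda}.$$

Given $X$, the outputs are independent, and each can be coupled optimally with its balanced version. So for any set $T$ of coordinates,
$$\mathrm{TV}(P_b|_T,\tilde P_b|_T)\le|T|\,\delta.\tag{6}$$

**Property (a).** The function
$$F_b(y)=\frac1{\sqrt D}\max_{z\in\{\pm1\}^{[p]\times[n]}}\sum_kb_k\,z^{e_k}\,y_k$$
is $1$-Lipschitz. Taking $z=\mathrm{sign}(X)$ and using (5) gives $\mathbb E_{P_b}F_b\ge2\gamma\sqrt D$.

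We may assume that $\hat P$ is within $\gamma\sqrt D$ of some $P_b$. Then $\mathbb E_{\hat P}\|y\|\le2M\sqrt D$. Put $\Phi(b)=\mathbb E_{\hat P}F_b$. The maximal inequality for $2^{pn}$ Rademacher sums gives
$$\mathbb E_b\Phi\le2M\sqrt{2pn\ln2}\le\gamma\sqrt D/2.$$
Flipping $b_k$ changes $\Phi$ by at most $2\mathbb E_{\hat P}|y_k|/\sqrt D$. The squares of these bounds sum to at most $4(\mathbb E_{\hat P}\|y\|)^2/D\le16M^2$. By McDiarmid's inequality,
$$\Pr_b\big[\Phi(b)\ge\gamma\sqrt D\big]\le e^{-\beta^2D/32}\le e^{-\Lambda}.$$
This event contains every $b$ with $W_1(\hat P,P_b)\le\gamma\sqrt D$.

**Property (b).** The oracle answers a query $f$ with $\bar f=\mathbb E_{b'}\mathbb E_{\tilde P_{b'}}f$ whenever this is within tolerance, and with the true mean otherwise. Fix the algorithm's coins and run it on the answers $\bar f$. This produces at most $e^\Lambda$ queries and an output $\hat P$, none of which depends on $b$.

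By (6), Lemma 2 and Chebyshev's inequality, each answer is within $2D\delta+e^{-\Lambda}$ of $\mathbb E_{P_b}f$ for all but a fraction $2e^{-2\Lambda}$ of $b$. So the real run also outputs $\hat P$, except with probability $2e^{-\Lambda}$. Now apply (a).

**Property (c).** By (6) and Lemma 2, the marginals of $P_b$ and $P_{b'}$ on the variables of $f$ are within $2q\delta$ in total variation. Each output has $L^2$ norm at most $C\mathcal Ar$, whether or not $h$ is centered. Hölder's inequality and hypercontractivity give $\|f\|_2\le(C\mathcal Ar(2q)^{p/2})^q$ under either law. A maximal coupling and Cauchy–Schwarz finish the proof.

**Property (d).** Let $\phi_b$ be the characteristic function of $\mathbf g\cdot G^b$. This variable has mean zero and variance at most $DM^2$. Together with (6) and Lemma 2, this gives
$$|\phi_b(\lambda)-\phi_{b'}(\lambda)|\le\min(\varepsilon,\ \lambda^2DM^2),\qquad\varepsilon=4D(\delta+e^{-2\Lambda}).$$
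Now use the identity
$$\mathrm{ReLU}(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos\lambda z}{\lambda^2}\,d\lambda.$$
For any bias $y_0$, the two means differ by at most
$$\frac1\pi\int_0^\infty\min(\varepsilon\lambda^{-2},DM^2)\,d\lambda=\frac2\pi M\sqrt{D\varepsilon}\le2MD(\sqrt\delta+e^{-\Lambda}).\qquad∎$$

### A.4 Proof of Theorem 5

**Step 1: reduction to one class.** Drop the index $k$. Comparing covariances shows that
$$Z=\tfrac12B^Tx+\tfrac{\sqrt3}2\zeta',$$
where $x$ and $\zeta'$ are independent standard Gaussian vectors. The vector $B^Tx$ depends only on the sums of $x_i$ over the classes.

We replace the weights one class at a time. For the class being replaced, write
$$S=\sum_{i=1}^sx_i,\qquad Y=\alpha_0\sum_{i=1}^sh(x_i),\qquad\Delta_a=\sum_{i=1}^sa_ih(x_i).$$
Let $W$ be the total contribution of the $u$ spare neurons. All other inputs to $(Z,G)$ are independent of these variables. It therefore suffices to prove the bound (3) for
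$$\mathrm{TV}\big((S,\,Y+\sigma\Delta_a+W),\ (S,\,Y+\sigma\Delta_{a'}+W)\big),$$
where the power sums of $a$ and $a'$ of each order below $K$ differ by at most $\eta$. The factor $J-1$ from the replacements is absorbed in $C$.

**Step 2: the spare neurons smooth the output.** For a small enough $c$,
$$|\mathbb Ee^{i\lambda h(g)}|\le(1+c\lambda^2)^{-1/(2p)}\qquad\text{for all }\lambda.$$
Near zero this holds because $h(g)$ has positive variance. Near infinity it follows from van der Corput's lemma. On the remaining compact set the modulus is bounded away from $1$, because $h(g)$ has a density.

Put $\psi(\lambda)=(1+c\lambda^2)^{-(u-1)/(2p)}$. The characteristic function of $W$ satisfies $|\phi_W|\le\psi$ and $|\phi_W'|\le Cu\psi$. Let $\nu=(u-1)/p-1$, so that $\nu\ge K$ and $\nu\ge u/(3p)$. For $0\le j\le K$, with $0^0=1$, Bernoulli's inequality gives
$$\lambda^{2j}\psi(\lambda)^2\le\Big(\frac j{c\nu}\Big)^j\frac1{1+c\lambda^2}.$$
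Cauchy–Schwarz and Plancherel give $\|F\|_{L^1}\le C(\|\hat F\|_{L^2}+\|\hat F'\|_{L^2})$. Applying this to the weak derivatives of the density $f_W$ yields
$$L_j:=\|f_W^{(j)}\|_{L^1}\le u\,(Cj/u)^{j/2},\qquad1\le j\le K.\tag{7}$$

**Step 3: the Taylor remainder.** Take a test function $|\varphi|\le1$, and put $\Psi(S,y)=\mathbb E_W\varphi(S,y+W)$. Then $|\partial_y^j\Psi|\le L_j$, so
$$\Big|\mathbb E\Psi(S,Y+\sigma\Delta_a)-\sum_{j<K}\frac{\sigma^j}{j!}\Gamma_j(a)\Big|\le\frac{\sigma^KL_K\,\mathbb E|\Delta_a|^K}{K!},\tag{8}$$
where $\Gamma_j(a)=\mathbb E[\partial_y^j\Psi(S,Y)\,\Delta_a^j]$.

The variable $\Delta_a$ has mean zero, and $|\nabla\Delta_a|\le C(\sqrt s+N_x^{p-1})$, where $N_x$ is the $\ell_{2p-2}$ norm of $(x_1,\dots,x_s)$. The function $N_x$ is $1$-Lipschitz and has mean at most $Cs^{1/(2p-2)}$. Applying the Maurey–Pisier inequality first to $N_x$ and then to $\Delta_a$ gives
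$$\|\Delta_a\|_K\le C\sqrt K\,(\sqrt s+K^{(p-1)/2}).$$
By (7) and $K!\ge(K/e)^K$, the right side of (8) is at most the first term of (3). The same holds for $a'$.

**Step 4: the Taylor coefficients.** Expand $\Gamma_j(a)$ over tuples $(i_1,\dots,i_j)$. Since $S$ and $Y$ are symmetric in the $x_i$, the coefficient of $a_{i_1}\cdots a_{i_j}$ depends only on the partition of $[j]$ recording which indices coincide. Its absolute value is at most $L_j\,\mathbb E|h(g)|^j\le u(Cj^{p/2})^j$.

By Möbius inversion, the sum of $a_{i_1}\cdots a_{i_j}$ over tuples with partition $\pi$ is
$$\sum_{\pi'\ge\pi}\mu(\pi,\pi')\prod_{T\in\pi'}\sum_ia_i^{|T|}.$$
There are at most $j^j$ partitions, and $|\mu(\pi,\pi')|\le j!$. Each power sum has absolute value at most $s$. So for $j<K$, replacing $a$ by $a'$ changes each product by at most $js^{j-1}\eta$. Therefore
$$\sum_{j<K}|\Gamma_j(a)-\Gamma_j(a')|\le u\,(2sK)^{CK}\eta.$$
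Combining this with (8) and taking the supremum over $\varphi$ proves (3). ∎

### A.5 Proof of Theorem 1

Let $T_N$ denote the Chebyshev polynomial of degree $N$, and take $N=JK$. Its zeros are
$$a_i=\cos\frac{(2i-1)\pi}{2N},\qquad i\in[N].$$
Consecutive zeros differ by $2\sin(i\pi/N)\sin(\pi/(2N))\ge4/N^2$.

Since $T_N=T_J\circ T_K$, the value of $T_K(a_i)$ splits these zeros into $J$ classes of size $s=K$. Each class is the zero set of $T_K$ minus a constant. By Newton's identities, all classes have the same power sums of orders $1,\dots,K-1$.

Set $\sigma=r^2\tau\le1/8$ and give these neurons the weights $5/4+\sigma a_i$. Give the other $u=r-JK$ neurons the weights $3/2+i/(2r)$, $0\le i<u$. All weights lie in $(1,2)$ and differ by more than $\tau$. The definition of $K$ gives $u\ge p(K+1)+1$.

Theorem 5 now applies with $\eta=0$. Since $K\le u\le r\le CK$, the defect is at most
$$u\,\big(Cr^2\tau K^{(p-2)/2}\big)^K\le(Cr^{p/2+1}\tau)^K.$$
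Use these weights and classes for every output, and apply Theorem 4. ∎

### A.6 Proof of Theorem 2

We choose the classes separately for each output. Some interval $[2^j,2^{j+1}]$ contains $r_0$ of its weights. Rescaling an output does not change its defect, so we may treat this interval as $[1,2]$. Reserve $u=\lceil r_0/2\rceil$ of these neurons as spares, and set
$$\kappa=r_0^{3/(p+3)},\qquad\sigma=\frac{c_0\kappa^2}{r_0},\qquad K=\Big\lfloor\frac{c_1\kappa}{\log r_0}\Big\rfloor,\qquad\eta=r_0^{-C_1K}.$$
For large $r_0$ we have $K\ge1$ and $u\ge p(K+1)+1$.

Note that $\sigma\le c_0$ and $\sigma\kappa^{(p-1)/2}/\sqrt{r_0}=c_0$. We can therefore fix $c_0$ small and $C_1$ large, independently of $c_1\le1$, so that each term of (3) is at most $ue^{-2K}$ for every class size at most $u$.

Among the other $\lfloor r_0/2\rfloor$ neurons, some $R\ge c_0\kappa^2/3$ have weights in a common interval $[\alpha_0-\sigma,\alpha_0+\sigma]$. Write these weights as $\alpha_0+\sigma a_i$. Map each subset $I$ of these neurons to the vector
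$$\Big(\sum_{i\in I}a_i^j\Big)_{1\le j<K}\in[-r_0,r_0]^{K-1}.$$
Partition this cube into at most $(3r_0/\eta)^K\le r_0^{C_2K^2}$ cells of side at most $\eta$.

Let $s_0=\lceil C_2K^2\log_2r_0\rceil$, so that there are at most $2^{s_0}$ cells. We have $s_0\le Cc_1^2\kappa^2/\log r_0$. For small enough $c_1$, this gives $R/s_0\ge2C_*J\log s_0$, and so
$$\binom R{s_0}\ge(R/s_0)^{s_0}\ge2^{s_0}(C_*J\log s_0)^{s_0}.$$
By the pigeonhole principle and the sunflower lemma, one cell contains $J$ distinct $s_0$-element sets whose pairwise intersections coincide.

Remove this common intersection. What remains is $J$ disjoint nonempty sets of equal size, whose power sums of each order below $K$ differ by at most $\eta$. Take them as the classes. By Theorem 5, the defect is at most $2ue^{-2K}$, which is at most $e^{-K}$ for large $r_0$. Theorem 4, applied with the original weights, completes the proof. ∎

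### A.7 Proof of Corollary 1

For part 1, fix $r$, let $\tau\to0$, and take $D=\lceil\log^2(1/\tau)\rceil$ in Theorem 1. Then $\gamma\sqrt D\to\infty$, and $e^\Lambda$ grows faster than every power of $1/\tau$. Moreover,
$$2D\delta+e^{-\Lambda}=\tau^{K-o(1)},\qquad F(r)(Dd)^{F(r)}=\tau^{-o(1)}.$$
An algorithm with $a(r)<K$ would contradict property (b).

For part 2, Theorem 2 gives $\delta=D^{-\omega(1)}$, because $3a/(p+3)>1$. Also $\Lambda\ge D/\mathrm{polylog}(D)$. Property (b) gives the claim. ∎
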